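# A Three-Draw Proof of Greedy Optimality in Budgeted Distribution Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with a fixed budget must decide how many observations to buy of each of several independent variables, so as to minimize the expected KL error of the distribution it learns. Li, Póczos, Szepesvári and Greiner (2010) showed that, with equal costs, the greedy algorithm IGA finds an optimal allocation whenever each variable's risk is monotone and supermodular, and that Beta–Bernoulli variables with integer hyperparameters have these properties. We give a short, self-contained proof. The substantial step is supermodularity, which we obtain without evaluating the risk: its second difference is the expected logarithm of one ratio involving three draws, and the inequality $\ln x\le x-1$ determines the sign. The argument covers every Dirichlet prior. We also give a direct proof of the companion result, that the problem is NP-hard when costs differ.

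## 1. Introduction

Suppose a clinic can afford a hundred laboratory tests, and wants to estimate how often each of five unrelated markers occurs. It knows more about some markers than others, and must order all the tests before any result arrives. A natural plan is to fill in the order one test at a time, always adding the test that most reduces the expected error.

The main theorem of Li et al. (2010) says that this plan is optimal when the tests cost the same. It has two parts: probes of a Beta–Bernoulli variable have diminishing returns (their Proposition 3), and diminishing returns make the greedy allocation optimal (their Proposition 4). The second part is a sorting argument. The difficulty lies in the first, because the risk after $k$ probes is an average of transcendental expressions over $k+1$ possible posteriors.

We reduce the first part to an elementary fact about Dirichlet priors: *a value is more likely to recur after it has been seen twice than after it has been seen once.* The proof needs no formula for the risk, no special functions, no derivatives or series, and no information about the distribution of the first $k$ responses.

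Section 2 sets up the problem. Section 3 proves all five of Li et al.'s propositions on independent variables, keeping their numbering, and shows by example that some restriction on the prior is necessary. None of their results is assumed. We first describe which ingredients are already known.

### 1.1. Related Work

The problem, the algorithm and the propositions are due to Li et al. (2010), whose paper defers its proofs to an online report; see also the thesis of Li (2009). We did not have access to the text of the report or the thesis, so we cannot compare proofs line by line. We know of no other proof of their Proposition 3.

The objective comes from Tong & Koller (2001). For a $\mathrm{Beta}(\alpha,\beta)$ posterior with $n=\alpha+\beta$, it has the closed form
$$h(\alpha/n)+\tfrac{\alpha}{n}\psi(\alpha+1)+\tfrac{\beta}{n}\psi(\beta+1)-\psi(n+1),$$
where $h$ is binary entropy and $\psi$ is the digamma function (see also Bondaschi & Gastpar, 2026). The direct route to supermodularity averages this expression against beta-binomial weights and bounds its second difference in the sample size. Our argument replaces that whole calculation.

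Writing the risk as an excess logarithmic loss is standard. Tong & Koller express its one-step change through predictive entropies, and Xu & Raginsky (2020) show that it is non-increasing in the sample size for every prior. The second difference we study is, up to sign, the interaction information of McGill (1954). Our contribution is the short determination of its sign.

That sign does not follow from the submodularity of information gain (Krause & Guestrin, 2005), which concerns information about the parameter. Here we need diminishing information about a *future observation*, which can fail (Section 3.3). Frazier & Powell (2010) study similar failures in ranking and selection.

Greedy allocation for separable convex objectives goes back to Gross (1956) and Fox (1966); see also Federgruen & Groenevelt (1986). We include the classical argument and claim no novelty for it. Our hardness proof uses the digit encoding of exact covers from Karp (1972). Madani et al. (2004) earlier used a knapsack reduction for a different budgeted learning problem.

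## 2. Budgeted Distribution Learning

A parameter $\theta$ is drawn from a known prior. Given $\theta$, the instances $\mathbf X^1,\mathbf X^2,\dots$ are independent copies of $\mathbf X=(X_1,\dots,X_d)\sim p_{\mathbf X}(\cdot\mid\theta)$. The *probe* $(i,j)$ reveals $X_i^j$ at cost $c_i$. An *allocation* is a finite set $A$ of probes, fixed in advance. It is *feasible* if its total cost is at most the budget $\mathcal B$.

Writing $\mathbf X^A$ for the responses, we seek a feasible allocation that minimizes the risk
$$J(A)=\mathbb E\Big[\mathrm{KL}\big\{\,p_{\mathbf X}(\cdot\mid\theta)\ \big\|\ p_{\mathbf X}(\cdot\mid \mathbb E[\theta\mid\mathbf X^A])\,\big\}\Big].\tag{1}$$
One may equally put a draw from the posterior in the first argument, since such a draw has the same joint law with $\mathbf X^A$ as $\theta$ does.

## 3. Independent Variable Model

**Assumption A1.** The parameter $\theta=(\theta_1,\dots,\theta_d)$ has independent components, which may be vectors, and $p_{\mathbf X}(\mathbf x\mid\theta)=\prod_i p_{X_i}(x_i\mid\theta_i)$.

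This assumption holds throughout the section. Let $A_i$ be the set of probes of variable $i$ in $A$, and let $J_i$ be the risk (1) for that variable alone.

### 3.1. Optimality of the Greedy Algorithm, IGA

**Proposition 1.** $J(A)=\sum_i J_i(A_i)$.

*Proof.* The families $(\theta_i,X_i^1,X_i^2,\dots)$ are independent for different $i$, so $\mathbb E[\theta_i\mid\mathbf X^A]=\mathbb E[\theta_i\mid\mathbf X^{A_i}]$. Both distributions in (1) are products, and KL divergence adds over their factors. ∎

**Proposition 2.** *$J_i(A_i)$ depends only on $|A_i|$.*

*Proof.* Given $\theta_i$, the responses are i.i.d., whichever instances are probed. ∎

We can therefore write $J_i(k)$ for the risk after $k$ probes, and describe an allocation by its counts $a_i=|A_i|$. With $\Delta_i(k)=J_i(k)-J_i(k+1)$, the *gain* of an allocation is
$$J(\emptyset)-J(A)=\sum_{i=1}^d\ \sum_{0\le k<a_i}\Delta_i(k).\tag{2}$$

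**Definition 1.** A real-valued set function $F$ is *monotone* if $F(A)\ge F(A')$ whenever $A\subseteq A'$. It is *supermodular* if, for all such pairs and every element $v$,
$$F(A)-F(A\cup\{v\})\ \ge\ F(A')-F(A'\cup\{v\}).$$

For $J_i$, the two properties together are equivalent to
$$\Delta_i(0)\ge\Delta_i(1)\ge\Delta_i(2)\ge\dots\ge0.\tag{3}$$
Indeed, monotonicity says that every $\Delta_i(k)\ge0$. If $v\notin A'$, the supermodular inequality reads $\Delta_i(|A|)\ge\Delta_i(|A'|)$. If $v\in A'$, its right side is zero and it follows from monotonicity.

The next proposition is the main step. The Beta–Bernoulli model is the case $r=2$.

**Proposition 3.** *Let $X_i$ take $r\ge2$ values, and let its probability vector $\theta_i$ have a Dirichlet prior with arbitrary positive real parameters. Then $\Delta_i(k)>\Delta_i(k+1)>0$ for all $k\ge0$. In particular, $J_i$ is strictly decreasing in the number of probes, and supermodular.*

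*Proof.* Drop the index $i$. Let $D$ be the first $k$ responses, and let $U,W,Z$ be three further draws. Write $p(z)$, $p(z\mid U)$, and so on, for the probability that $Z=z$ given $D$ and the indicated draws. The posterior mean of the coordinate $\theta_z$ is $p(z)$, so (1) becomes
$$J(k)=\mathbb E\ln\theta_Z-\mathbb E\ln p(Z).\tag{4}$$
The first term equals $\mathbb E\sum_z\theta_z\ln\theta_z$, which is finite and independent of $k$. Replacing $p(Z)$ by either $p(Z\mid U)$ or $p(Z\mid W)$ gives $J(k+1)$, and replacing it by $p(Z\mid U,W)$ gives $J(k+2)$. Hence
$$\Delta(k)-\Delta(k+1)=-\mathbb E\ln R\ \ge\ 1-\mathbb ER,
\qquad R=\frac{p(Z)\,p(Z\mid U,W)}{p(Z\mid U)\,p(Z\mid W)}.\tag{5}$$

We show that $\mathbb E[R\mid D]<1$. The posterior given $D$ is Dirichlet, say with parameters $\alpha_1,\dots,\alpha_r$ of sum $n$. Let $u$ and $w$ be the indicators of $U=Z$ and $W=Z$. The usual update, which adds one to the parameter of each observed value, gives
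$$R=\frac{\alpha_Z(\alpha_Z+u+w)}{(\alpha_Z+u)(\alpha_Z+w)}\cdot\frac{(n+1)^2}{n(n+2)}
=\frac{1-uw/(\alpha_Z+1)^2}{1-1/(n+1)^2},\tag{6}$$
since the first fraction equals 1 unless $u=w=1$. Because $\alpha_z<n$,
$$\Pr(U=W=Z=z\mid D)=\frac{\alpha_z}{n}\cdot\frac{\alpha_z+1}{n+1}\cdot\frac{\alpha_z+2}{n+2}
\ >\ \frac{\alpha_z}{n}\Big(\frac{\alpha_z+1}{n+1}\Big)^2.$$
Dividing by $(\alpha_z+1)^2$ and summing over $z$ yields
$$\mathbb E\Big[\frac{uw}{(\alpha_Z+1)^2}\ \Big|\ D\Big]>\frac1{(n+1)^2}.$$
Thus $\mathbb E[R\mid D]<1$ by (6), and $\Delta(k)>\Delta(k+1)$ by (5).

Finally, if some $\Delta(k)\le0$, then $\Delta(\ell)\le\Delta(k+1)<0$ for every $\ell>k$, and so $J(\ell)\to+\infty$. This is impossible: in (4) the first term is nonpositive, and $-\mathbb E\ln p(Z)$ is an average of entropies of distributions on $r$ values, so $J\le\ln r$. ∎

To illustrate, take a coin with a uniform prior and $k=0$. With probability $1/2$ the three draws agree and $R=27/32$; otherwise $R=9/8$. So $\mathbb ER=63/64$, and $\Delta(0)-\Delta(1)=\frac12\ln\frac{256}{243}$.

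We now turn to the algorithm, in which ties may be broken arbitrarily.

> **IGA** (Li et al., 2010). Start from $a_1=\dots=a_d=0$. While $\sum_i c_ia_i<\mathcal B$, choose an index $i$ maximizing $\Delta_i(a_i)/c_i$ and increase $a_i$ by one. Return $(a_1,\dots,a_d)$.

**Assumption A2.**

(i) The costs are equal. We scale them to 1 and take $\mathcal B$ to be an integer, as a fractional remainder cannot be spent.

(ii) Every $J_i$ is monotone and supermodular.

**Proposition 4 (main theorem).** *Under A1 and A2, IGA returns an optimal allocation. In particular, under A1 and A2(i), it is optimal for Bernoulli variables with any Beta priors, and for categorical variables with any Dirichlet priors.*

*Proof.* Arrange the numbers $\Delta_i(k)$ in a table with one row for each $i$. At each step, IGA compares the first untaken entries of the rows and takes a largest one. By (3), this is a largest untaken entry of the whole table. So IGA collects $\mathcal B$ largest entries. By (2), the gain of any feasible allocation is a sum of at most $\mathcal B$ entries. As all entries are nonnegative, it cannot exceed the gain of IGA. Proposition 3 supplies A2(ii) for the second assertion. ∎

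### 3.2. Non-uniform Costs

The proof of the main theorem is now complete. Proposition 3 also helps with the companion hardness result, because it bounds the gain from every probe of a variable by the gain from the first.

**Proposition 5.** *With arbitrary costs, computing an optimal allocation is NP-hard under A1. This holds even for Bernoulli variables with priors $\mathrm{Beta}(m_i,m_i)$, where the $m_i$, the costs and the budget are positive integers written in binary.*

*Proof.* We reduce from Exact Cover by 3-Sets, which is NP-complete (Garey & Johnson, 1979): given three-element subsets $S_1,\dots,S_d$ of $\{0,\dots,3q-1\}$, decide whether some $q$ of them partition that set. Put $b=q+1$ and
$$c_i=b^{3q}+\sum_{s\in S_i}b^s,\qquad \mathcal B=q\,b^{3q}+\sum_{s=0}^{3q-1}b^s.$$
Since $\mathcal B<(q+1)b^{3q}$, a feasible allocation has at most $q$ probes, so adding its costs in base $b$ produces no carries. An allocation therefore costs exactly $\mathcal B$ if and only if it consists of one probe for each set in an exact cover.

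We next choose priors that make first gains nearly proportional to costs. Under a $\mathrm{Beta}(m,m)$ prior, two draws agree with probability $(1+\rho)/2$, where $\rho=1/(2m+1)$. By (4), the first gain is
$$g(\rho)=\tfrac{1+\rho}{2}\ln(1+\rho)+\tfrac{1-\rho}{2}\ln(1-\rho)=\sum_{j\ge1}\frac{\rho^{2j}}{2j(2j-1)}.\tag{7}$$
This lies between $\rho^2/2$ and $\rho^2/(2(1-\rho^2))$, hence strictly between $1/(8(m+1)^2)$ and $1/(8m^2)$.

Let $t_i=2\mathcal B^2/\sqrt{c_i}$ and $m_i=\lfloor t_i\rfloor$. This is an integer square root, computable in polynomial time. Since $c_i\le\mathcal B$, we have $t_i\ge2\mathcal B$, and so
$$m_i+1>t_i,\qquad m_i^2>(t_i-1)^2>t_i^2(1-1/\mathcal B).$$
With $\lambda=1/(32\mathcal B^4)$, so that $1/(8t_i^2)=\lambda c_i$, we obtain
$$\lambda c_i<\Delta_i(0)<\lambda c_i\,\frac{\mathcal B}{\mathcal B-1}.$$

An exact cover thus gains more than $\lambda\mathcal B$. By Proposition 3, an allocation of cost at most $\mathcal B-1$ gains at most $\sum_i a_i\Delta_i(0)\le\lambda\mathcal B$. So if an exact cover exists, every optimal allocation costs $\mathcal B$. If none exists, no allocation costs $\mathcal B$. The cost of an optimal allocation therefore decides the instance. ∎

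### 3.3. Non-Dirichlet Priors

Li et al. conjectured that A2(ii) holds beyond the models they treated. Proposition 3 confirms this for all Dirichlet priors, but it cannot hold for arbitrary priors.

Consider a coin that is two-headed with probability $\delta$ and fair otherwise. The first $k$ tosses are all heads with probability $s_k=\delta+(1-\delta)2^{-k}$. In that event the next toss is heads with probability $(1+\delta/s_k)/2$; otherwise it is fair. By (4) and (7), for each fixed $k$, as $\delta\to0$,
$$J(k)=C-s_k\,g(\delta/s_k)=C-2^{k-1}\delta^2+O(\delta^3),$$
where $C$ does not depend on $k$. Hence $\Delta(1)>\Delta(0)$ for small $\delta>0$. Any proof of Proposition 3 must therefore use some property of the prior. Ours uses only its update rule.

## 4. Conclusions

We proved the optimality of IGA under the original assumptions, including the verification of those assumptions for Beta–Bernoulli variables. That verification reduces to the identity (6) and the comparison $\frac{\alpha+2}{n+2}>\frac{\alpha+1}{n+1}$, and it applies unchanged to non-integer hyperparameters and to variables with more than two values. We also proved NP-hardness for unequal costs, already for symmetric integer Beta priors.

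We have not treated sequential policies, or Li et al.'s separate result on two-node networks. With dependent variables, partially observed instances lead to mixtures of Dirichlet posteriors, to which (6) does not apply.
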